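\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newcommand{\Ns}{{\mathscr N}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\Q}{{\mathcal Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{{\rm i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Enzyme regulation in networks with dedicated enzymes: a graphical criterion for robust local stability and the loss of robust global stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A closed, strongly connected monomolecular network remains globally stable for all monotone kinetics when each of its reactions is replaced by a Michaelis--Menten mechanism with an enzyme of its own. We determine how much of this stability survives when some of the free enzymes are then regulated, for instance by turnover, an inactive form, or a dedicated inhibitor. The reduced Jacobian is Hurwitz for all monotone kinetics if and only if the product of each regulated enzyme can be converted only back into that enzyme's substrate. Otherwise a Hopf bifurcation occurs under mass-action kinetics. Robust global stability is always lost: once a single enzyme is regulated, suitable smooth monotone kinetics, which are not mass-action, produce arbitrarily many attracting periodic orbits in one stoichiometric class. In particular, the single Post-Translational Modification (PTM) cycle with kinase turnover can oscillate, although its reduced Jacobian is Hurwitz at every positive state for every monotone kinetics. For the single cycle we also find all sets of regulated species, complexes included, that permit an eigenvalue with positive real part.
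\end{abstract}

\section{Introduction}

The reactions of a Biological Interaction Network (BIN) are usually much better known than their rates. Stability properties that follow from the graph alone are therefore of special value. The main tools for proving such properties are monotonicity \cite{AS08}, piecewise linear (PWL) Robust Lyapunov Functions (RLFs) \cite{AA16,BG14,LEARN}, and contraction \cite{contraction,DAJS}.

Ali Al-Radhawi \cite{AR} made the construction of RLFs modular. One starts from a linear (monomolecular) network, applies modifications that keep it linear, and adds catalysts and dimers at the end. This certifies every network obtained from a linear one by replacing reactions $S_i\to S_j$ with
\begin{equation}\label{e.mm}
S_i+E_{ij}\rightleftharpoons C_{ij}\longrightarrow S_j+E_{ij}.
\end{equation}
Examples are the PTM cycle, the PTM star and the PTM chain. Two of the modifications in \cite{AR} are external regulation, $X\rightleftharpoons\emptyset$, and conserved regulation, $X\rightleftharpoons X^*$. One of the questions answered there is whether the substrate of the PTM star can be regulated without losing stability. It can, because the substrate is present before the catalysts are added.

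This argument does not reach the enzymes, since they are the catalysts. Yet it is largely through their enzymes that cells and drugs control such networks. We therefore ask: \emph{which enzymes can be regulated without losing stability?}

We answer this for all closed, strongly connected networks in which every conversion has the form \eqref{e.mm} with a separate enzyme. Call $E_{ij}$ \emph{terminal} if the only conversion available to its product $S_j$ leads back to $S_i$. When only free enzymes are regulated, there are three cases.

\begin{center}
\begin{tabular}{p{0.22\textwidth}|p{0.32\textwidth}|p{0.34\textwidth}}
Regulated enzymes & Positive steady states & Global behavior\\ \hline
none \cite{AR} & exponentially stable for all monotone kinetics & globally stable for all monotone kinetics\\[2pt]
at least one, all terminal & exponentially stable for all monotone kinetics & attracting periodic orbits for some monotone kinetics\\[2pt]
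at least one non-terminal & Hopf bifurcation under mass-action kinetics & attracting periodic orbits for some monotone kinetics
\end{tabular}
\end{center}

Thus, in a PTM star with at least two arms, all the kinases can be regulated without destabilizing the steady state, while regulating one phosphatase can destabilize it.

The closest earlier work is that of Angeli, Ali Al-Radhawi and Sontag \cite{nonosc}. They study the cycle $S+E\rightleftharpoons C\to P+E$, $P\to S$, regulated by a ligand or an inhibitor, and prove that it is non-oscillatory for all monotone kinetics. Our results show that, for a regulated kinase, this depends on the return $P\to S$ being a single step. It fails once the phosphatase is modeled explicitly. Roussel \cite{Roussel} observed that slowly reverting enzyme inactivation causes long-lived damped oscillations, and our constructions start from a weakly damped mode of this kind. Robust local stability of an individual network can be tested by convex optimization \cite{BCCG}; the criterion here is exact and applies to networks of any size. Hopf bifurcations are known in phosphorylation networks in which one enzyme acts on several substrates \cite{CMS,Vassena}, and general sufficient conditions for oscillation are given in \cite{BSV}. In our networks no enzyme is shared.

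The middle row of the table has a further consequence. A vector field whose Jacobian is everywhere Hurwitz need not be globally stable, as the counterexamples to the Markus--Yamabe conjecture show \cite{BL,CEGHM}. One might still expect global stability for a reaction network whose reduced Jacobian is Hurwitz at every positive state \emph{for every monotone kinetics}. This structural version fails for the Goldbeter--Koshland cycle \cite{GK} with one reversible reaction added. We know of no earlier example of this kind.

Section 2 fixes notation and Section 3 defines the networks. Sections 4 and 5 treat local and global stability, and Section 6 gives applications. The longer proofs are in the Appendix.

\section{Background and Notation}

\subsection{Networks and kinetics}

We follow the conventions of \cite{AR}. A network $\Ns$ with stoichiometry matrix $\Gamma$ evolves according to
\begin{equation}\label{e.ode}
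\dot x=\Gamma R(x).
\end{equation}
A reversible reaction counts as two reactions. The kinetics $R$ is \emph{admissible}, or \emph{monotone}, if each rate $R_\ell$ is a nonnegative $C^1$ function of the reactants of reaction $\ell$ such that:
\begin{enumerate}
\item $R_\ell$ vanishes when one of the reactants is absent;
\item its partial derivatives with respect to the reactants are nonnegative, and are positive when all the reactants are present.
\end{enumerate}
A reaction with no reactants has a constant rate. Let $\K_\Ns$ be the convex set of matrices $V$ with $V_{\ell Z}>0$ when the species $Z$ is a reactant of reaction $\ell$, and $V_{\ell Z}=0$ otherwise. Then $\partial R/\partial x\in\K_\Ns$ at every positive state. We call the nonzero entries of $V$ \emph{slopes}.

A solution stays in its \emph{stoichiometric class}, the nonnegative part of $x(0)+\range\Gamma$. Stability is always meant relative to the class. A \emph{flux} is a vector in $\ker\Gamma$.

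\subsection{Notions of robust stability}

The \emph{reduced Jacobian} associated with $V\in\K_\Ns$ is the restriction of $\Gamma V$ to $\range\Gamma$.

\begin{definition}
A network is \emph{robustly non-degenerate} if its reduced Jacobian is nonsingular for all $V\in\K_\Ns$. It is \emph{robustly Hurwitz} if, for all $V\in\K_\Ns$, all eigenvalues of the reduced Jacobian have negative real part. It is \emph{robustly globally stable} if, for every admissible kinetics, every positive steady state is stable and attracts all positive solutions in its class.
\end{definition}

PWL RLFs are understood as in \cite[\S2.3]{AR}. We need one fact about them: a robustly non-degenerate network with a PWL RLF is robustly globally stable (\cite{BG17}; see \cite[\S5.3]{AR}).

Periodic orbits are nonconstant. A periodic orbit is \emph{linearly stable} if all eigenvalues of its linearized Poincar\'e map lie in the open unit disk. Such an orbit is attracting.

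A smooth one-parameter family of real matrices has a \emph{Hopf crossing} if, at some parameter value, it has simple eigenvalues $\pm\ii\omega\ne0$ whose real part has positive derivative, and all other eigenvalues have negative real part. If the Jacobians along a smooth family of steady states of smooth vector fields have a Hopf crossing, then periodic orbits bifurcate from the steady state by Hopf's theorem \cite[\S3.4]{GH}. Linearly stable periodic orbits persist under $C^1$-small perturbations of the vector field, and Hopf crossings persist under $C^1$-small perturbations of the matrix family.

\section{Enzymatic Networks and Their Regulation}

\subsection{Definitions and review}

Throughout, $G$ is a strongly connected directed graph on $\{1,\dots,n\}$, $n\ge2$, without loops or repeated edges. It may contain both $(i,j)$ and $(j,i)$.

\begin{definition}
The \emph{enzymatic network} $\Ns(G)$ has a substrate $S_i$ for each vertex. For each edge $(i,j)$ it has an enzyme $E_{ij}$, a complex $C_{ij}$, and the three reactions \eqref{e.mm}, called binding, dissociation and catalysis. All these species are distinct.
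\end{definition}

\begin{definition}
To \emph{regulate} a species $Z$ is to add one reversible reaction
\begin{equation}\label{e.reg}
Z+A_Z\rightleftharpoons B_Z.
\end{equation}
Here $A_Z$ and $B_Z$ are possibly empty sums of new species. Each new species occurs once in \eqref{e.reg}, with coefficient one, and in no other reaction. We write $\Ns(G,U)$ for any network obtained from $\Ns(G)$ by regulating each species in a set $U$.
\end{definition}

The definition includes the external and conserved regulations of \cite{AR}, namely $E\rightleftharpoons\emptyset$ and $E\rightleftharpoons E^*$. It also includes the inhibition $E+I\rightleftharpoons EI$ and the ligand activation $E\rightleftharpoons Rc+L$ of \cite{nonosc}. Different species may be regulated in different ways.

\begin{definition}
The enzyme $E_{ij}$ is \emph{terminal} if $(j,i)$ is the only edge of $G$ that leaves $j$.
\end{definition}

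The unregulated case is known.

\begin{theorem}[{\cite[Corollary 5 and \S\S5--6]{AR}}]\label{th.known}
The network $\Ns(G)$ admits a PWL RLF and is robustly globally stable.
\end{theorem}

\subsection{Every Jacobian is a mass-action Jacobian}

Let $V\in\K_\Ns$. On the edge $(i,j)$, let $a_{ij}$ and $b_{ij}$ be the slopes of binding with respect to $S_i$ and $E_{ij}$. Let $d_{ij}$ and $k_{ij}$ be the slopes of dissociation and catalysis. For $Z\in U$, let $\delta_Z>0$ be the slope of the forward reaction in \eqref{e.reg} with respect to $Z$. Let $\delta_Z'\ge0$ be the sum of the slopes in \eqref{e.reg} with respect to the new species.

In general, mass-action kinetics realizes only part of $\K_\Ns$ at steady states, and this can decide whether a Hopf bifurcation exists \cite{Vassena}. Here it realizes all of $\K_\Ns$.

\begin{lemma}\label{l.ma}
Let $\Ns=\Ns(G,U)$ with $U$ arbitrary. For each $V\in\K_\Ns$ there is a mass-action kinetics with a positive steady state $\bar x$ at which $\partial R/\partial x=V$. The rate constants and $\bar x$ can be chosen to depend smoothly on $V$. In particular, $\Ns$ has a positive flux.
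\end{lemma}

\begin{proof}
Consider the irreducible Markov chain with transitions $S_i\to C_{ij}$, $C_{ij}\to S_i$ and $C_{ij}\to S_j$ at rates $a_{ij}$, $d_{ij}$ and $k_{ij}$. Let $(\bar s_i,\bar c_{ij})$ be its stationary distribution. Assign the values $a_{ij}\bar s_i$, $d_{ij}\bar c_{ij}$ and $k_{ij}\bar c_{ij}$ to the reactions \eqref{e.mm}, and give $E_{ij}$ the concentration $a_{ij}\bar s_i/b_{ij}$. Assign the value $\delta_Z\bar x_Z$ to both directions of \eqref{e.reg}. These values form a positive flux $\phi$.

Each new species $Y$ is a reactant of exactly one reaction $\ell$; put $\bar x_Y=\phi_\ell/V_{\ell Y}$. Now $V_{\ell Z}=\phi_\ell/\bar x_Z$ for every reaction $\ell$ and each of its reactants $Z$. Hence the rates $R_\ell(x)=\phi_\ell\prod_Z(x_Z/\bar x_Z)$, with the product taken over the reactants, are as required.
\end{proof}

\section{Local Stability and Robust Non-degeneracy}

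Regulating enzymes does not create multiple positive steady states.

\begin{theorem}\label{th.nondeg}
If $U$ is a set of enzymes, then $\Ns(G,U)$ is robustly non-degenerate. For every admissible kinetics, each stoichiometric class contains at most one positive steady state.
\end{theorem}

Stability can therefore be lost only through a pair of non-real eigenvalues. Our first main result says exactly when this is possible.

\begin{theorem}\label{th.local}
Let $U$ be a set of enzymes.
\begin{enumerate}
\item If every enzyme in $U$ is terminal, then $\Ns(G,U)$ is robustly Hurwitz.
\item Otherwise, there is a smooth one-parameter family of mass-action kinetics and positive steady states along which the reduced Jacobian has a Hopf crossing. Hence some mass-action kinetics have an unstable positive steady state, and some have a positive periodic orbit.
\end{enumerate}
\end{theorem}

Both theorems are proved in the Appendix. The criterion is checked one enzyme at a time, so regulations that separately preserve robust local stability also preserve it jointly.

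\begin{remark}
The following picture motivates the proofs. When a regulated enzyme is supplied slowly and binds quickly, its bound form integrates the excess of its substrate. Catalysis in turn drains the substrate. Together they form an almost undamped oscillator, and the flow that returns to the substrate decides the sign of the damping. For a terminal enzyme this flow passes through only two species, so it lags by less than half a period and damps small oscillations. Any other exit from the product allows a longer lag.
\end{remark}

\section{Global Stability}

Nonlinear rates can reverse the sign of the damping at finite amplitude, even for the shortest return path. This gives our second main result, also proved in the Appendix.

\begin{theorem}\label{th.global}
Let $U$ be a nonempty set of enzymes and let $N\ge1$. Then $\Ns(G,U)$ has an admissible $C^\infty$ kinetics for which one stoichiometric class contains a positive steady state and at least $N$ linearly stable positive periodic orbits.
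\end{theorem}

\begin{corollary}\label{cor}
For a set $U$ of enzymes, the following are equivalent:
\begin{enumerate}
\item $U$ is empty;
\item $\Ns(G,U)$ admits a PWL RLF;
\item $\Ns(G,U)$ is robustly globally stable.
\end{enumerate}
If $U$ is a nonempty set of terminal enzymes, then $\Ns(G,U)$ is robustly Hurwitz but not robustly globally stable.
\end{corollary}

\begin{proof}
Theorem \ref{th.known} gives $1\Rightarrow2$. Theorem \ref{th.nondeg} and the fact recalled in Section 2.2 give $2\Rightarrow3$. Theorem \ref{th.global} gives $3\Rightarrow1$. The last statement now follows from Theorem \ref{th.local}.
\end{proof}

So the order of the modifications in \cite{AR} is essential: no method can certify robust global stability of these networks once any nonempty set of their enzymes has been regulated.

\section{Applications}

\subsection{The single PTM cycle}

The graph with two vertices gives
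\begin{equation}\label{e.ptm}
S+E\rightleftharpoons C\longrightarrow P+E,\qquad P+F\rightleftharpoons D\longrightarrow S+F.
\end{equation}
Both enzymes are terminal. Add $E\rightleftharpoons\emptyset$, or $E\rightleftharpoons E^*$, or $E+I\rightleftharpoons EI$. The resulting network is robustly Hurwitz. Nevertheless, for some admissible kinetics its exponentially stable steady state coexists with attracting periodic orbits. No search for Hopf bifurcations can find these orbits, because the network has none at positive steady states.

For this cycle we can also allow regulated substrates and complexes. The proof is in the Appendix.

\begin{theorem}\label{th.ptm}
Let $\Ns$ be obtained from \eqref{e.ptm} by regulating an arbitrary set $U\subseteq\{S,E,C,P,F,D\}$. There is $V\in\K_\Ns$ for which $\Gamma V$ has an eigenvalue with positive real part if and only if
\[
\{E,P,D\}\subseteq U\quad\text{or}\quad\{F,S,C\}\subseteq U.
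\]
Such an eigenvalue is never real, and it is attained at a positive steady state of a mass-action kinetics.
\end{theorem}

In particular, the fully open mass-action PTM cycle can have an unstable positive steady state. External regulation of all six species subtracts a positive diagonal matrix from the Jacobian of \eqref{e.ptm}. Diffusion on an interval with no-flux boundary conditions has the same effect on the first nonconstant Fourier mode. By Lemma \ref{l.ma}, the closed mass-action cycle therefore has an oscillatory diffusion-driven linear instability for suitable rate constants and positive diffusion coefficients.

\subsection{The PTM star}

Let $G$ be the star $S\rightleftharpoons P_1,\dots,S\rightleftharpoons P_r$ with $r\ge2$. The enzymes of the conversions $S\to P_i$ are terminal, and those of the conversions $P_i\to S$ are not. Regulating any set of the modifying enzymes leaves the network robustly Hurwitz. Regulating one demodifying enzyme permits mass-action oscillations.

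\subsection{The PTM chain and longer cycles}

In the chain $S_0\rightleftharpoons S_1\rightleftharpoons\dots\rightleftharpoons S_r$ with $r\ge2$, exactly two of the $2r$ enzymes are terminal, those of $S_1\to S_0$ and $S_{r-1}\to S_r$. A directed cycle with at least three vertices has no terminal enzyme, so turnover of any one of its enzymes permits mass-action oscillations.

\section{Conclusion}

For closed, strongly connected networks with one dedicated enzyme per conversion, the effect of enzyme regulation on robust stability can be read from the graph. Robust local stability survives exactly at the terminal enzymes, and robust global stability does not survive at all.

Two questions about mass-action kinetics remain. We have not determined whether the periodic orbits in Theorem \ref{th.local} can be attracting. Also, the kinetics in Theorem \ref{th.global} are not mass-action, and we do not know whether mass-action systems with only terminal enzymes regulated are always globally stable.

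\section*{Appendix: Proofs}

\subsubsection*{The eigenvalue problem}

Until the proof of Theorem \ref{th.ptm}, $U$ is a set of enzymes. For a vector $z$ indexed by the species, let $s_i$, $c_{ij}$ and $e_{ij}$ be its components at $S_i$, $C_{ij}$ and $E_{ij}$, and put $m_{ij}=e_{ij}+c_{ij}$. Then $z\in\range\Gamma$ if and only if:
\begin{itemize}
\item $\sum s_i+\sum c_{ij}=0$;
\item $m_{ij}=0$ when $E_{ij}\notin U$;
\item when $Z=E_{ij}\in U$, the species in $A_Z$ have component $m_{ij}$ and those in $B_Z$ have component $-m_{ij}$.
\end{itemize}
Indeed, the columns of $\Gamma$ satisfy these conditions. Conversely, since $G$ is connected, the reactions \eqref{e.mm} generate every $(s,c)$ with zero sum. The reactions \eqref{e.reg} then adjust the regulated $m_{ij}$ independently.

Let $\Q=\{w\in\mathbb C:\re w\ge0,\ \im w\ge0\}$. Suppose that $\Gamma Vz=\lambda z$, where $V\in\K_\Ns$, $\lambda\in\Q$, and $z\ne0$ lies in the complexification of $\range\Gamma$. For a regulated enzyme with slopes $\delta,\delta'$ we have $\lambda m_{ij}=-\delta e_{ij}-\delta'm_{ij}$. Hence $e_{ij}=-\psi_{ij}c_{ij}$, where
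\[
\psi_{ij}=1-\frac{\delta}{\lambda+\delta+\delta'}\quad\text{if }E_{ij}\in U,\qquad \psi_{ij}=1\quad\text{otherwise.}
\]
In both cases $\psi_{ij}\in\Q$. The equation $\lambda c_{ij}=a_{ij}s_i+b_{ij}e_{ij}-(d_{ij}+k_{ij})c_{ij}$ gives
\begin{equation}\label{e.q}
c_{ij}=q_{ij}s_i,\qquad q_{ij}=\frac{a_{ij}}{\lambda+d_{ij}+k_{ij}+b_{ij}\psi_{ij}},\qquad \arg q_{ij}\in(-\tfrac\pi2,0].
\end{equation}
So $s$ determines $z$, and $s\ne0$. The linearized net binding rate on the edge $(i,j)$ equals $(\lambda+k_{ij})c_{ij}$. The substrate equations therefore read $Ls=0$, where
\begin{equation}\label{e.L}
L_{ii}=\lambda+\sum_{j:\,i\to j}(\lambda+k_{ij})q_{ij},\qquad L_{ji}=-k_{ij}q_{ij}\quad\text{for each edge }(i,j),
\end{equation}
and the other entries of $L$ vanish.

\subsubsection*{Proof of Theorem \ref{th.nondeg}}

Suppose that $\lambda=0$. Then all $q_{ij}$ are positive, so $L$ is irreducible, with nonpositive off-diagonal entries and zero column sums. By the Perron--Frobenius theorem its kernel is spanned by a positive vector. Thus $(s,c)$ is a nonzero multiple of a positive vector, which contradicts $\sum s_i+\sum c_{ij}=0$. This proves robust non-degeneracy.

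Let $x$ and $x'$ be positive steady states in one class. Then $\Gamma\bar V(x-x')=0$, where $\bar V\in\K_\Ns$ is the average of $\partial R/\partial x$ over the segment between them. Hence $x=x'$. \hfill$\square$

\subsubsection*{Proof of Theorem \ref{th.local}, part 1}

By conjugation and Theorem \ref{th.nondeg}, it suffices to exclude eigenvalues $\lambda\in\Q\setminus\{0\}$. For such an eigenvalue $L$ is singular, so $y^TL=0$ for some $y\ne0$. Normalize $y$ so that $|y_j|\le1$ for all $j$ and $y_i=1$ for some $i$. Column $i$ of \eqref{e.L} gives
\begin{equation}\label{e.sum}
\lambda+\sum_{j:\,i\to j}T_j=0,\qquad T_j=q_{ij}\bigl(\lambda+k_{ij}(1-y_j)\bigr).
\end{equation}
The set $\mathcal H=\{w\ne0:\arg w\in(-\frac\pi2,\frac\pi2]\}$ is closed under addition and contains $\lambda$. We show that it contains every $T_j$, which contradicts \eqref{e.sum}.

\medskip\noindent\underline{Case 1: $E_{ij}\notin U$.} Write $k=k_{ij}$ and $\theta=k+d_{ij}+b_{ij}>k$. Then $T_j$ is a positive multiple of $(\lambda+k-ky_j)(\bar\lambda+\theta)$. We have
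\[
|\lambda+\theta|\le\frac{|\lambda+\theta|^2+\theta^2}{2\theta}=\theta+\re\lambda+\frac{|\lambda|^2}{2\theta}.
\]
Consequently,
\begin{align*}
\re\bigl[(\lambda+k-ky_j)(\bar\lambda+\theta)\bigr]
&\ge|\lambda|^2+(k+\theta)\re\lambda+k\theta-k|\lambda+\theta|\\
&\ge\Bigl(1-\frac{k}{2\theta}\Bigr)|\lambda|^2+\theta\re\lambda>0.
\end{align*}
So $T_j\in\mathcal H$.

\medskip\noindent\underline{Case 2: $E_{ij}\in U$.} The enzyme is terminal, so $(j,i)$ is the only edge leaving $j$. Column $j$ of \eqref{e.L} gives $y_j\bigl(\lambda+(\lambda+k_{ji})q_{ji}\bigr)=k_{ji}q_{ji}$. Hence $y_j\ne0$ and
\[
\frac1{y_j}=1+\frac{\lambda}{k_{ji}}\Bigl(1+\frac1{q_{ji}}\Bigr).
\]
By \eqref{e.q}, $1+1/q_{ji}\in\Q$, whether or not $E_{ji}$ is regulated. A product of two elements of $\Q$ has nonnegative imaginary part, so $\im y_j\le0$. Since $|y_j|\le1$, it follows that $1-y_j\in\Q$. Thus $\lambda+k_{ij}(1-y_j)\in\Q\setminus\{0\}$, and \eqref{e.q} gives $T_j\in\mathcal H$. \hfill$\square$

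\subsubsection*{Embedding a small system in the network}

Both oscillation results are obtained by embedding a system of low dimension in $\Ns(G,U)$. Lifting behavior to a larger network by regular and singular perturbation is a standard strategy; see \cite{Banaji}. We give a direct construction suited to our networks.

A \emph{template} is a system $\dot z=\Gamma r(z)$ on $\range\Gamma$ in which
\[
r_\ell(z)=\sum_{Z\text{ a reactant of }\ell}r_{\ell Z}(z_Z),
\]
and each $r_{\ell Z}:\mathbb R\to\mathbb R$ is smooth, nondecreasing and zero at zero. The variables and rates of a template represent deviations from a steady state, so they may be negative.

\begin{lemma}\label{l.template}
If a template has $N$ linearly stable periodic orbits, then the conclusion of Theorem \ref{th.global} holds.
\end{lemma}

\begin{proof}
Add a small positive multiple of $z_Z$ to each $r_{\ell Z}$. The orbits persist, and now $r_{\ell Z}'>0$ everywhere. Choose $\bar x$ with all entries so large that $\bar x$, and $\bar x+z$ for every $z$ on the orbits, have all entries greater than $1$. By Lemma \ref{l.ma} there is a positive flux $\phi$. Scale it so that $\phi_\ell+r_\ell(-\bar x)>0$ for all $\ell$.

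Let $\chi$ be smooth and nondecreasing, with $\chi(0)=0$, $\chi>0$ on $(0,\infty)$, and $\chi=1$ on $[1,\infty)$. Put
\[
R_\ell(x)=\bigl(\phi_\ell+r_\ell(x-\bar x)\bigr)\prod_{Z\text{ a reactant of }\ell}\chi(x_Z).
\]
The first factor is positive on the nonnegative orthant and has a positive derivative in each reactant. So $R$ is admissible. Where all concentrations exceed $1$, equation \eqref{e.ode} coincides with the template for $z=x-\bar x$. In particular, $\bar x$ is a steady state.
\end{proof}

Number the vertices so that $E_{12}\in U$. Let $\dist(i)$ be the length of a shortest directed path from $i$ to $1$. For each $i\ne1$, fix an edge $(i,\tau(i))$ with $\dist(\tau(i))=\dist(i)-1$.

Call the substrates and complexes other than $S_1$ and $C_{12}$ \emph{carriers}. Each carrier emits a flow, which is routed as follows:
\begin{itemize}
\item the flow of $C_{ij}$ goes to $S_j$, by catalysis;
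\item for $i\ge3$, the flow of $S_i$ goes to $C_{i\tau(i)}$, by binding;
\item the flow of $S_2$ is divided among the complexes $C_{2j}$, by binding, in fixed nonnegative proportions that we may choose.
\end{itemize}
We declare some carriers \emph{slow} and the rest \emph{fast}, in such a way that no cycle of routes with positive proportions consists of fast carriers only. We also choose $K>0$, a function $g$, and a function $f_Z$ for each slow carrier $Z$. These functions are smooth, nondecreasing and zero at zero. The \emph{core} is the system
\begin{equation}\label{e.core}
\dot v=-K\sum_{Z\text{ slow}}z_Z,\qquad \dot z_Z=I_Z-f_Z(z_Z)\quad(Z\text{ slow}).
\end{equation}
The inflows $I_Z$ are computed by the following rules. The carrier $S_2$ receives an additional flow $g(v)$. A slow carrier emits $f_Z(z_Z)$, and a fast carrier emits what it receives. Flow that reaches $S_1$ is discarded.

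\begin{lemma}\label{l.core}
\begin{enumerate}
\item If the core has $N$ linearly stable periodic orbits, then so does some template.
\item If $g$ and all $f_Z$ are linear and the core has a Hopf crossing in $K$, then the reduced Jacobian has a Hopf crossing along some smooth curve $V(K)\in\K_\Ns$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $0<\eps<1$ and $\eta>0$. Define a template as follows. Slow carriers emit $f_Z(z_Z)$ and fast carriers emit $z_Z/\eta$, along the routes above. Binding on the edge $(1,2)$, catalysis on that edge, and the forward regulation of $E_{12}$ have the respective rates
\[
\frac{Ks_1}{\eps}+\frac{e_{12}}{\eta},\qquad g\Bigl(\frac{c_{12}}{\eps}\Bigr),\qquad\frac{\eps^2}{1-\eps^2}\,\frac{e_{12}}{\eta}.
\]
The forward regulation of every other $E_{ij}\in U$ has rate $e_{ij}$. All remaining functions $r_{\ell Z}$ are zero.

As coordinates on $\range\Gamma$ take the carrier components, $c_{12}$, $e_{12}$, and $m_{ij}$ for the other regulated enzymes. These last variables satisfy $\dot m_{ij}=c_{ij}-m_{ij}$ and enter no other equation. They contribute only stable multipliers, or eigenvalues $-1$, so we omit them.

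Put $v=c_{12}/\eps$ and $y=e_{12}/\eta$, and put $y_Z=z_Z/\eta$ for fast $Z$. With $I_Z$ now denoting the inflow in the template, the equations are
\begin{align*}
\eps\dot v&=Ks_1/\eps+y-g(v), & \dot z_Z&=I_Z-f_Z(z_Z)\quad(Z\text{ slow}),\\
\eta\dot y&=g(v)-Ks_1/\eps-y/(1-\eps^2), & \eta\dot y_Z&=I_Z-y_Z\quad(Z\text{ fast}),
\end{align*}
where $s_1=-\eps v-\sum_{\rm slow}z_Z-\eta\sum_{\rm fast}y_Z$.

Fix $\eps$ and set $\eta=0$. The right-hand sides in the second line are affine in $(y,y_Z)$, with a constant coefficient matrix $\mathcal F$. The fast carriers form no cycle, so in a suitable order $\mathcal F$ is triangular with negative diagonal. Hence $\mathcal F$ is Hurwitz. Setting these right-hand sides to zero gives $y_Z=I_Z$ and $y=(1-\eps^2)(g(v)-Ks_1/\eps)$. The resulting \emph{slow system} is \eqref{e.core} with its first equation replaced by
\[
\dot v=-K\sum_{Z\text{ slow}}z_Z-\eps\bigl(Kv+g(v)\bigr).
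\]
This is a regular perturbation of the core. Fix $\eps$ small enough that the periodic orbits, or the Hopf crossing, persist.

For part 1 we use the following theorem \cite{Anosov,Fenichel}. Consider a smooth system $\dot\xi=F_1(\xi,y,\eta)$, $\eta\dot y=F_2(\xi,y,\eta)$. Suppose that $F_2(\xi,y,0)=0$ has a smooth solution $y=y_0(\xi)$ along which $\partial F_2/\partial y$ is Hurwitz. Then each linearly stable periodic orbit of $\dot\xi=F_1(\xi,y_0(\xi),0)$ continues to a nearby linearly stable periodic orbit of the full system for small $\eta>0$. We have checked the hypotheses, so part 1 follows.

For part 2, write the linear system as $\operatorname{diag}(I,\eta I)\,\dot w=\mathcal A(K,\eta)w$, with the slow variables first. The function
\[
\det\bigl(\lambda\operatorname{diag}(I,\eta I)-\mathcal A(K,\eta)\bigr)
\]
is polynomial in $(\lambda,K,\eta)$. By the Schur complement formula, at $\eta=0$ it equals $\det(-\mathcal F)$ times the characteristic polynomial of the slow system. So the eigenvalues of the slow system continue to small $\eta$, and the simple ones do so smoothly in $(K,\eta)$. Moreover, $\eta$ times the system matrix tends to a block triangular matrix with diagonal blocks $0$ and $\mathcal F$. The remaining eigenvalues therefore have negative real part for small $\eta>0$.

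Thus the template has a Hopf crossing. Its slopes are nonnegative and depend smoothly on $K$. Adding a small multiple of a fixed element of $\K_\Ns$ gives the curve $V(K)$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th.local}, part 2}

Let $E_{12}\in U$ be non-terminal. Since $G$ is strongly connected, some edge leaves $2$ for a vertex other than $1$; call that vertex $3$. Send half of the flow of $S_2$ along $(2,3)$ and half along $(2,\tau(2))$. These edges may coincide. Declare $C_{23}$, $S_3$ and $C_{3\tau(3)}$ slow, with variables $z_1,z_2,z_3$. Let $g$ and the three functions $f_Z$ be the identity. Apart from $(2,3)$, every edge that receives flow decreases $\dist$. So the fast carriers form no cycle.

We next compute the inflows. If $\tau(2)=3$, all flow entering $S_2$ goes to $C_{23}$, and the flow leaving $C_{3\tau(3)}$ never returns to $S_2$. If $\tau(2)\ne3$, then $\dist(\tau(2))=\dist(2)-1\le\dist(3)$, so the flow sent along $(2,\tau(2))$ reaches $S_1$ without meeting a slow carrier. In this second case, the flow leaving $C_{3\tau(3)}$ either reaches $S_1$ without passing $S_2$, or it passes $S_2$, where half of it is diverted to $C_{23}$. In all cases the core is
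\[
\dot v=-K(z_1+z_2+z_3),\quad\dot z_1=\beta v+\gamma z_3-z_1,\quad\dot z_2=z_1-z_2,\quad\dot z_3=z_2-z_3,
\]
with $\beta\in\{\frac12,1\}$ and $\gamma\in\{0,\frac12\}$. With $\kappa=\beta K$, its characteristic polynomial is
\[
\lambda\bigl((\lambda+1)^3-\gamma\bigr)+\kappa(\lambda^2+3\lambda+3)
=(\lambda^2+3)(\lambda^2+3\lambda+\kappa)+(3\kappa-8-\gamma)\lambda.
\]
At $\kappa_0=(8+\gamma)/3$ it has the simple roots $\pm\ii\sqrt3$ and two roots with negative real part. Implicit differentiation at $\ii\sqrt3$ gives
\[
\frac{d\lambda}{d\kappa}=\frac{-3}{2(\kappa_0-3+3\sqrt3\,\ii)}.
\]
This has positive real part because $\kappa_0<3$. So the core has a Hopf crossing. Lemma \ref{l.core} transfers it to a curve $V(K)\in\K_\Ns$. Lemma \ref{l.ma} realizes this curve by mass-action kinetics $R(\cdot\,;K)$ with steady states $\bar x(K)$. Hopf's theorem, applied to $\dot z=\Gamma R(\bar x(K)+z;K)$ on $\range\Gamma$, gives the periodic orbits. \hfill$\square$

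\subsubsection*{Proof of Theorem \ref{th.global}}

Let $E_{12}\in U$. Send all the flow of $S_2$ along $(2,\tau(2))$. Every edge that receives flow then decreases $\dist$, so the routes have no cycle. Declare $S_2$ and $C_{2\tau(2)}$ slow, with variables $z_1,z_2$ and emitted flows $\mu h(z_1)$ and $\kappa z_2$. The function $h$ and the constants $\mu,\kappa>0$ are chosen below. With $K=1$, the core is
\[
\dot v=-(z_1+z_2),\qquad\dot z_1=g(v)-\mu h(z_1),\qquad\dot z_2=\mu h(z_1)-\kappa z_2.
\]
In the variables $u=z_1+z_2$ and $w=\kappa z_2/\mu$ it becomes
\begin{equation}\label{e.3d}
\dot u=g(v)-\mu w,\qquad\dot v=-u,\qquad\dot w=\kappa\bigl(h(u-\mu w/\kappa)-w\bigr).
\end{equation}
By Lemmas \ref{l.template} and \ref{l.core}, it suffices to give \eqref{e.3d} $N$ linearly stable periodic orbits. We use the classical Pontryagin--Melnikov method \cite[Ch.~4]{GH}.

\medskip\noindent\emph{Step 1: the functions $g$ and $h$.} Define
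\[
J(\rho)=\int_0^{2\pi}h(\rho\cos t)\cos2t\,dt.
\]
A linear term in $h$ contributes nothing to $J$. For $j\ge1$, the monomial $u^{2j}$ contributes $2\pi\,4^{-j}\binom{2j}{j+1}\rho^{2j}$. Hence there is a polynomial $h$ with $h(0)=0$ such that
\[
J(\rho)=\rho^2\prod_{j=1}^{2N-1}(\rho^2-j^2).
\]
Choose its linear coefficient so large that $h'>0$ on $\Omega=[-2N-1,2N+1]$. At the $N$ points $\rho=1,3,\dots,2N-1$ we have $J=0$ and $J'>0$.

Let $g(v)=v+\alpha v^2$, with $\alpha>0$ small enough that $g'>0$ on $\Omega$. Redefine $g$ and $h$ outside $\Omega$ so that they are smooth and increasing on $\mathbb R$. Only their values in $\Omega$ will be used. We shall take first $\alpha$, then $\kappa$, and then $\mu$ sufficiently small.

\medskip\noindent\emph{Step 2: the energy balance.} The function $H=\frac12u^2+\frac12v^2+\frac\alpha3v^3$ satisfies $\dot H=-\mu uw$ along \eqref{e.3d}. Set $\mu=0$. For small $\alpha$ and $\rho\in[\frac12,2N]$, the solution $(u,v)$ starting at $(\rho,0)$ is periodic. This solution and its period $T$ depend smoothly on $(\rho,\alpha)$. At $\alpha=0$ the solution is $(\rho\cos t,-\rho\sin t)$.

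Along this solution, the third equation of \eqref{e.3d} has the unique periodic solution
\[
W(t)=\frac{\kappa}{1-\exp(-\kappa T)}\int_0^T\exp(-\kappa t')\,h(u(t-t'))\,dt'.
\]
This expression extends smoothly to $\kappa=0$, where it equals the time average $\bar h$ of $h(u)$. Define $M(\rho)=-\int_0^TuW\,dt$. Integration by parts gives
\[
M(\rho)=\int_0^T\dot v\,W\,dt=-\kappa\int_0^Tv\,\bigl(h(u)-W\bigr)\,dt.
\]
Hence, as $\kappa\to0$,
\[
\frac{M}{\kappa}\longrightarrow M_0:=-\int_0^Tv\,\bigl(h(u)-\bar h\bigr)\,dt\qquad\text{in }C^1[\tfrac12,2N].
\]
Now $v=\dot u-\alpha v^2$, and $\int_0^T\dot u\,(h(u)-\bar h)\,dt=0$. Therefore $M_0=\alpha\int_0^Tv^2(h(u)-\bar h)\,dt$. As $\alpha\to0$,
\[
\frac{M_0}{\alpha}\longrightarrow\int_0^{2\pi}\rho^2\sin^2t\,\bigl(h(\rho\cos t)-\bar h\bigr)\,dt=-\frac{\rho^2}{2}J(\rho)\qquad\text{in }C^1[\tfrac12,2N].
\]
We can thus fix $\alpha>0$, and then $\kappa>0$, so that $M$ has $N$ distinct zeros at which $M'<0$.

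\medskip\noindent\emph{Step 3: the return map.} Use coordinates $(\rho,w)$ on the transversal section $\{v=0,\ u=\rho>0\}$. Let $w_0(\rho)=W(0)$, and let $\rho_0$ be one of the zeros just found. Near $(\rho_0,w_0(\rho_0))$ and for small $\mu$, the return map has the form
\[
(\rho,w)\longmapsto\bigl(\rho+\mu\Pi_1(\rho,w,\mu),\ \Pi_2(\rho,w,\mu)\bigr)
\]
with $\Pi_1$ and $\Pi_2$ smooth. On the section $H=\rho^2/2$, so
\[
\Pi_1(\rho,w_0(\rho),0)=\frac{M(\rho)}{\rho},\qquad
\Pi_2(\rho,w,0)=w_0(\rho)+\exp(-\kappa T)\bigl(w-w_0(\rho)\bigr).
\]
At $(\rho_0,w_0(\rho_0),0)$ the map $(\Pi_1,\Pi_2-w)$ vanishes. Its Jacobian determinant with respect to $(\rho,w)$ is
\[
\Delta=\bigl(\exp(-\kappa T)-1\bigr)M'(\rho_0)/\rho_0\ne0.
\]
The implicit function theorem gives a nearby fixed point of the return map for small $\mu$. Its multipliers satisfy $\nu_2=\exp(-\kappa T)+O(\mu)$ and $(\nu_1-1)(\nu_2-1)=\mu\Delta+O(\mu^2)$. Thus
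\[
\nu_1=1+\mu M'(\rho_0)/\rho_0+O(\mu^2).
\]
Both multipliers lie in $(0,1)$ for small $\mu>0$. The $N$ zeros therefore give $N$ distinct linearly stable periodic orbits. \hfill$\square$

\subsubsection*{Proof of Theorem \ref{th.ptm}}

Let $\Gamma Vz=\lambda z$ with $z\ne0$ and $\re\lambda>0$. Eliminating the new species shows that the linearized net rate of \eqref{e.reg} is $\delta_Z\lambda z_Z/(\lambda+\delta_Z')$. So the six original components satisfy the eigenvalue equations of \eqref{e.ptm}, with $\lambda z_Z$ replaced by $\sigma_Zz_Z$, where
\[
\sigma_Z=\lambda+\frac{\delta_Z\lambda}{\lambda+\delta_Z'}\quad(Z\in U),\qquad\sigma_Z=\lambda\quad(Z\notin U).
\]
Let $a_1,b_1,d_1,k_1$ be the slopes of the conversion $S\to P$, and use the index $2$ for $P\to S$. The equations for $E$, $C$ and $S$ are
\begin{gather*}
\sigma_Ez_E=-\sigma_Cz_C,\qquad(\sigma_C+d_1+k_1)z_C=a_1z_S+b_1z_E,\\
\sigma_Sz_S=-(\sigma_C+k_1)z_C+k_2z_D.
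\end{gather*}
The first two determine $z_E$ and $z_S$ from $z_C$. The third then becomes $k_2z_D=(1+Y_1)k_1z_C$, where
\[
Y_1=p+\Bigl(1+\frac{d_1}{k_1}\Bigr)q+\zeta,\qquad p=\frac{\sigma_C}{k_1},\quad q=\frac{\sigma_S}{a_1},\quad\zeta=pq\Bigl(1+\frac{b_1}{\sigma_E}\Bigr).
\]
Define $Y_2$ in the same way from $P$, $F$ and $D$. The eliminations are reversible. Hence a number $\lambda$ with $\re\lambda>0$ is an eigenvalue if and only if
\begin{equation}\label{e.char}
(1+Y_1)(1+Y_2)=1.
\end{equation}
For real $\lambda>0$ both $Y_1$ and $Y_2$ are positive, so there is no positive real eigenvalue.

\medskip\noindent\emph{Necessity.} Let \eqref{e.char} hold with $\theta=\arg\lambda\in(0,\frac\pi2)$. Each $\sigma_Z$ has argument in $(0,\theta]$, and the argument equals $\theta$ if $Z\notin U$. The number $1+b_1/\sigma_E$ has argument in $(-\theta,0)$. So $\arg\zeta\in(-\frac\pi2,\pi)$.

If $\im Y_1\le0$, then $\im\zeta<0$. This forces $\re\zeta>0$ and $\arg p+\arg q<\theta$. Therefore
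\begin{equation}\label{e.impl}
\im Y_1\le0\quad\Longrightarrow\quad\re Y_1>0\ \text{ and }\ S,C\in U.
\end{equation}
The same implication holds for $Y_2$, with $P$ and $D$.

By \eqref{e.char} and symmetry, we may assume $|1+Y_1|\le1$. Then $\re Y_1\le0$, so \eqref{e.impl} gives $\im Y_1>0$. By \eqref{e.char}, $\im Y_2<0$, and hence $P,D\in U$.

It remains to show that $E\in U$. Since $\re Y_1\le0$, we have $\re\zeta<0$ and thus $\im\zeta>0$. So $\im Y_1>\im p+\im q$. If $E\notin U$, then $pq/\sigma_E=pq/\lambda$ has argument in $(-\theta,\theta]$, and
\[
\re Y_1\ge\re(pq)\ge-\im p\,\im q.
\]
This gives $|1+Y_1|^2\ge1+2\re Y_1+(\im Y_1)^2>1$, a contradiction.

\medskip\noindent\emph{Sufficiency.} By symmetry, assume $\{E,P,D\}\subseteq U$. Eigenvalues depend continuously on $V$, so we may work in the closure of $\K_\Ns$. Put $\delta_E=\delta_P=\delta_D=\delta$. Set all other regulation slopes, and also $d_1$ and $d_2$, to zero. For a parameter $\Lambda>0$, take
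\[
a_1=a_2=k_1=k_2=\Lambda,\qquad b_1=\delta\Lambda^2,\qquad b_2=\Lambda^2/\delta^2.
\]
The derivation of \eqref{e.char} remains valid for these values. Let $\Lambda\to\infty$ and then $\delta\to\infty$. Locally uniformly on $\re\lambda>0$,
\[
Y_1\to\frac{\delta\lambda^2}{\lambda+\delta}\to\lambda^2,\qquad Y_2\to\frac{(\lambda+\delta)^2}{\delta^2\lambda}\to\frac1\lambda.
\]
The limit of \eqref{e.char} is equivalent to $\lambda^3+\lambda^2+1=0$. This cubic has exactly one real root, which is less than $-1$, and its roots sum to $-1$. So its two non-real roots have positive real part. By Hurwitz's theorem on the zeros of holomorphic limits, \eqref{e.char} has a root with positive real part for large $\delta$ and then large $\Lambda$. After a small perturbation of $V$ into $\K_\Ns$, Lemma \ref{l.ma} supplies the mass-action kinetics. \hfill$\square$

\end{document}
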